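# CARE: Minimax Online Selective Prediction under Arbitrary Selection Rules and Model Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction intervals for units selected from an i.i.d. stream, when the selection rule and the fitted model may change arbitrarily at every step. The analyst choosing them may see all past data and may know the distribution. We propose CARE (**C**alibration by **A**ccumulated **R**ule **E**rrors), which needs no holdout set, no refitting, and only the labels of selected units. Its false coverage proportion never exceeds the target level. On average over selected units, its miscoverage probability given selection *and the entire past* approaches that level, and its interval score is asymptotically no worse than that of an oracle recalibrated at each step. With $N$ expected selections among $T$ units, the average error is of order
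$$\min\Big\{1,\ \big(T\log(e+N/\sqrt T)/N^2\big)^{1/4}\Big\},$$
for every distribution with bounded labels and in every dimension. We prove a matching lower bound, including the logarithm. Uniform consistency is therefore possible exactly when $N/\sqrt T\to\infty$. We also obtain the minimax rate under drift of the conditional label distribution.

## 1 Introduction

In sequential screening, prediction intervals are wanted only for units that pass a selection step. A laboratory, for example, assays the compounds that its current model ranks highly. It then retrains the model and revises its criteria, often by human judgment.

Bao, Huo, Ren and Zou (2024) introduced CAP for this problem. CAP picks historical points that remain exchangeable with the selected unit and calibrates on their residuals. Its exchangeability guarantees require a fixed model and a rule that is decision-driven or symmetric. The authors left arbitrary rules and online model updating as open directions. This paper treats both, under a more demanding notion of conditional coverage, and determines their statistical cost.

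Formally, let $\mathcal F_{t-1}$ contain everything that happens before unit $t$ arrives. The analyst announces a rule $\Pi_t:\mathcal X\to\{0,1\}$ and a model $\hat\mu_t:\mathcal X\to[0,1]$, which are arbitrary $\mathcal F_{t-1}$-measurable random functions. A pair $(X_t,Y_t)$ is then drawn, independently of $\mathcal F_{t-1}$, from an unknown law $P$ on $\mathcal X\times[0,1]$. If $S_t=\Pi_t(X_t)$ equals one, the procedure reports
$$\mathcal I_t=\{y:R_t(X_t,y)\le \hat q_t\},\qquad R_t(x,y)=|y-\hat\mu_t(x)|.$$
The half-width $\hat q_t\in[-1,2]$ may depend on past observations, the functions announced so far, $X_t$, and independent random seeds. A negative value gives the empty set. The procedure is not told how the analyst produces the functions.

Write $\mathrm{err}_t=\mathbb 1\{Y_t\notin\mathcal I_t\}$. Two standard targets are selection-conditional coverage (SCC), meaning $\mathbb E[\mathrm{err}_t\mid S_t=1]\le\alpha$, and control of the false coverage rate (FCR),
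$$\mathrm{FCR}(T)=\mathbb E\,\mathrm{FCP}(T),\qquad \mathrm{FCP}(T)=\frac{\sum_{t\le T}S_t\,\mathrm{err}_t}{1\vee\sum_{t\le T}S_t}.$$

Both average over rules other than the one now in force. Suppose there are two equally likely types of unit, and a unit is selected when its type agrees with that of its predecessor. The population marginal interval then meets both targets. Yet if all its errors fall on one type, the current miscoverage probability is always $0$ or $2\alpha$.

We therefore write $\mathbb E_t[\cdot]=\mathbb E[\,\cdot\mid\mathcal F_{t-1},S_t=1]$ and study the *instantaneous error rate* of Humbert et al. (2025),
$$\mathrm{IER}_t=\mathbb E_t[\mathrm{err}_t].$$
Coverage alone can be achieved by randomizing between the empty and full sets, so we also require efficiency. Let $\rho(r,q)=\alpha q+(r-q)_+$, which is $\alpha/2$ times the interval score of Winkler (1972). The oracle half-width $q_t^*\in[0,1]$ minimizes $\mathbb E_t\,\rho(R_t(X_t,Y_t),q)$. It is the population residual quantile for the current rule and model, which is the quantity that post-selection calibration tries to estimate. Define
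$$r_t=\mathbb E_t\big[\rho(R_t(X_t,Y_t),\hat q_t)-\rho(R_t(X_t,Y_t),q_t^*)\big],\qquad \Delta_t=|\mathrm{IER}_t-\alpha|+(r_t)_+ .$$
Errors at different times cannot cancel in $\sum_tS_t\Delta_t$. We put $p_t=\mathbb P(S_t=1\mid\mathcal F_{t-1})$, and let times with $p_t=0$ contribute zero to all sums.

### 1.1 Our approach: calibration by accumulated rule errors (CARE)

Picking calibration points means applying the *current* rule to *past* features. An arbitrary rule has already seen those features, and its values on them may say nothing about new units. CARE instead applies *past* rules to the *current* feature, which none of them has seen.

It maintains a forecast of the label distribution at every $x$. The forecast error on a selected unit is used to correct the forecast on the whole region that the rule would have selected. A rule that exposes miscalibration thus also helps to remove it, and an entropy bound limits how often this can happen.

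For $1\le N\le T$, set
$$\varepsilon(N,T)=\min\bigg\{1,\ \Big(\frac{T\log(e+N/\sqrt T)}{N^2}\Big)^{1/4}\bigg\}.$$
Our contributions are as follows.

1. We determine the minimax error. For infinite $\mathcal X$, with constants depending only on $\alpha\in(0,1)$,
$$\inf_{\text{procedure}}\ \ \sup_{P,\ \text{analyst}:\ \mathbb E\sum_{t\le T} S_t\le N}\ \ \frac1N\,\mathbb E\sum_{t\le T}S_t\Delta_t\ \asymp\ \varepsilon(N,T).\tag{1}$$
2. CARE attains this rate in polynomial time and keeps $\mathrm{FCP}(t)\le\alpha$ at every time, on every data sequence.
3. We show that widths must depend on the current feature, and that the interval score cannot be replaced by length. Both obstacles disappear when the feature distribution is known.
4. We extend the upper and lower bounds to drifting label distributions.

### 1.2 Outline

Section 2 presents the algorithm and related work. Sections 3 and 4 give the upper and lower bounds, Section 5 treats distribution shift, and Section 6 concludes. All proofs are in the Appendix.

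## 2 Online selective prediction without exchangeable calibration points

### 2.1 Algorithmic structure of CARE

Fix an integer $m\ge1$ and step sizes $\eta,\gamma>0$. Put $h=1/m$. Let $\bar Y_t$ be a nearest point to $Y_t$ in the grid $\{0,h^2,2h^2,\dots,1\}$, which has $K=m^2+1$ points. Sums over $y$ run over this grid.

**The forecast.** The forecast $f_t(y\mid x)$ is checked against a bounded, $\mathcal F_{t-1}$-measurable test function $\phi_t(x,y)$ with values in a separable Hilbert space. We require
$$\|\phi_t(x,y)-\phi_t(x,y')\|\le1\quad\text{for all }x,y,y'.\tag{2}$$
The observed error and the resulting correction are
$$c_t=S_t\Big\{\phi_t(X_t,\bar Y_t)-\sum_yf_t(y\mid X_t)\phi_t(X_t,y)\Big\},\qquad H_t(x,y)=\Pi_t(x)\langle c_t,\phi_t(x,y)\rangle .$$

A rule that seldom selects should have its correction weighted by $1/p_t$. We cannot estimate $p_t$ from past features, so we use later ones. If $S_s=1$, let $\tau_s=\min\{t>s:\Pi_s(X_t)=1\}$. Otherwise let $\tau_s=s$. The forecast is
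$$f_t(y\mid x)\ \propto\ \exp\Big\{\eta\sum_{s<t}\big((\tau_s\wedge t)-s\big)H_s(x,y)\Big\}.\tag{3}$$
Thus each correction grows until its rule would have selected another unit. The weights in (3) are known before $X_t$ arrives.

The next inequality is the basis of all our upper bounds.

**Proposition 1.** *For every $P$, every analyst and all test functions satisfying (2),*
$$\mathbb E\sum_{t\le T}S_t\,\|\mathbb E_tc_t\|^2\ \le\ \frac{\log K}{\eta}+\frac{3\eta T}{4}.$$

Each rule may be used only once, yet the inequality controls the population bias on each rule's own region. The bound does not involve the feature space, the complexity of the rules, or the probabilities $p_t$.

**The interval.** Let $\psi(z)=\min\{1,(z/h)_+\}$, the distribution function of $\mathrm{Unif}[0,h]$.

> **Algorithm 1 (CARE).** For $t=1,\dots,T$:
>
> 1. Compute the unspent error budget $W_t=\sum_{s<t}S_s(\alpha-\mathrm{err}_s)$ and the working level $\alpha_t=\min\{\alpha,\gamma(W_t-1)_+\}$.
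> 2. With $f_t$ from (3), let $q_t(x)$ be the largest $q\in[-h,1]$ such that
> $$\sum_yf_t(y\mid x)\,\psi(R_t(x,y)-q)=\alpha_t.\tag{4}$$
> 3. If $S_t=1$, draw $\xi_t\sim\mathrm{Unif}[0,h]$ and report the interval with $\hat q_t=q_t(X_t)+\xi_t$.
> 4. If $S_t=1$, observe $Y_t$ and compute $c_t$ using
> $$\phi_t(x,y)=\tfrac1{\sqrt3}\Big(\psi(R_t(x,y)-q_t(x)),\ (R_t(x,y)-q_t(x))_+,\ \mathbb 1_{[0,R_t(x,y)]}\Big)\in\mathbb R^2\times L^2[0,1].$$

The left side of (4) decreases continuously from $1$ to $0$, so $q_t(x)$ exists. The test function satisfies (2). To compute $q_t(X_t)$, one evaluates the stored rules and models at $X_t$ and computes $q_s(X_t)$ recursively over earlier selected times. This takes time polynomial in $t$ and $K$.

**Remark 2.1.** The function $q_t(\cdot)$ does not depend on $\Pi_t$. The analyst may therefore use it to select, say, units with short intervals. Randomized rules are covered by appending a seed to $X_t$. Unbounded labels can be mapped into $[0,1]$ by a fixed increasing function, with residuals and scores measured on that scale.

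### 2.2 Related work

Weinstein and Ramdas (2020) initiated online FCR control. CAP and the EXPRESS method of Sale and Ramdas (2025) give exact SCC for structured rules. PEMI (Zheng and Jin, 2026) gives exact SCC for any selection mechanism that can be rerun on permuted data. These SCC guarantees hold at each time, but do not condition on the full past. Ours condition on the full past and hold on average over time, so neither implies the other.

The closest work is OnlineSCI (Humbert et al., 2025), which builds on Gibbs and Candès (2021) and Angelopoulos et al. (2024). It bounds the FCP, up to a remainder, for arbitrary rules. Its convergence results for the IER require the error functions induced by the rules and models to approach a smooth deterministic benchmark. We need no such limit. Proposition 2 shows that without one, no procedure based on a single threshold for the announced residual can be both calibrated and efficient.

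| Method | Selection rules | Labels used | Conditional guarantee |
|---|---|---|---|
| CAP | Decision-driven or symmetric | All | SCC |
| EXPRESS | Decision-driven | All | SCC |
| PEMI | Any that can be rerun | All | SCC |
| OnlineSCI | With convergent error functions | Selected | IER converges |
| CARE | Arbitrary | Selected | IER converges on average |

Without selection, Liang et al. (2026) study cumulative training-conditional error for pretrained or stable scores. Gui et al. (2026) and Liu (2026) study the cost of pathwise coverage constraints. Multivalid prediction (Bastani et al., 2022) controls time-averaged signed errors on a fixed family of groups.

We borrow several tools:

- Correcting a forecast against a test that it fails is the basic step of multicalibration and outcome indistinguishability (Hébert-Johnson et al., 2018; Dwork et al., 2021). Dwork et al. (2023) run multiplicative weights at each $x$.
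- Scaling the step by the observed error follows Kivinen and Warmuth (1997), and deriving loss guarantees from indistinguishability follows Gopalan et al. (2023).
- Waiting times estimate inverse probabilities in Neu and Bartók (2013). Here they overlap and are read from the stream that the analyst reacts to.
- The working level is a variant of the update of Gibbs and Candès (2021).
- The lower bounds use a copula recursion like that of Hahn et al. (2018). They also use queries that hide information from the sample holder, a theme of adaptive data analysis (Hardt and Ullman, 2014).

## 3 CARE for arbitrary selection

Throughout, $C$ denotes an absolute constant.

**Theorem 1.** *Run Algorithm 1 with $m=\lceil (N/\sqrt T)^{1/2}\rceil$, $\eta=\sqrt{(\log K)/T}$ and $\gamma=T^{-1/2}$.*

*(i) On every data sequence, $\mathrm{FCP}(t)\le\alpha$ for all $t\le T$.*

*(ii) For every $P$ and every analyst with $\mathbb E\sum_{t\le T}S_t\le N$,*
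$$\mathbb E\sum_{t\le T}S_t\Delta_t^2\le CN\varepsilon(N,T)^2,\qquad \mathbb E\sum_{t\le T}S_t\Delta_t\le CN\varepsilon(N,T).$$

One can always take $N=T$. Restarting also removes the need to know $T$.

**Corollary 3.1.** *Restart CARE at times $2^k$, $k\ge0$, with both $N$ and $T$ set to $2^k$. Then for every $T$ we have $\mathrm{FCP}(T)\le\alpha$ and*
$$\mathbb E\sum_{t\le T}S_t\Delta_t^2\le C\sqrt{T\log(eT)}.$$
*Moreover, $\sum_{t\le T}S_t\Delta_t^2=O(\sqrt T\log^2T)$ almost surely.*

**Remark 3.1.** The analyst may know $P$ and always select the region where coverage is currently worst. This does not contradict the impossibility of distribution-free coverage given $X$ (Barber et al., 2021). By announcing the region, the analyst supplies information that the procedure could not have found from the data.

Sometimes the feature law $P_X$ is known, as when compounds are drawn from a fixed library. A common width for all selected units is then enough.

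**Theorem 2.** *Suppose $P_X$ is known. Let $q_t$ be the largest constant in $[-h,1]$ solving (4) after averaging over $x\sim P_X(\cdot\mid\Pi_t=1)$, with $q_t=1$ if $p_t=0$. Then Theorem 1 continues to hold. In addition, $\hat q_t$ is within $h$ of a $(1-\mathrm{IER}_t)$-quantile of the current residual given $\mathcal F_{t-1}$ and $S_t=1$.*

## 4 Lower bounds for arbitrary selection

In this section $\mathcal X$ is infinite with measurable singletons, for example $\mathbb R^d$, and $c_\alpha>0$ depends only on $\alpha$.

**Theorem 3.** *For all $1\le N\le T$ and every procedure, there are a law $P$ and an analyst with $p_t\le N/T$ for all $t$ such that*
$$\mathbb E\sum_{t\le T}S_t\Delta_t\ge c_\alpha N\varepsilon(N,T).$$
*This holds even if the procedure knows $P_X$, sees every past label, and need not control the FCR.*

Theorems 1 and 3 give (1). With a fixed model and no selection, the optimal average coverage error is of order $T^{-1/2}$ (Gui et al., 2026). Arbitrary rules and models raise the error to $(\log T/T)^{1/4}$ when $N\asymp T$, and to a constant when $N=O(\sqrt T)$. Pathwise FCP control and missing labels cost at most a further constant factor.

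The next result explains why CARE uses feature-dependent widths and why we measure efficiency by the interval score.

**Proposition 2.** *Suppose $P_X$ is unknown. Take suprema over laws $P$ and analysts with $\hat\mu_t\equiv0$ and $p_t\ge\alpha/2$.*

*(i) If $\hat q_t$ does not depend on $X_t$, then $\sup\mathbb E\sum_{t\le T}S_t\Delta_t\ge c_\alpha T$.*

*(ii) Every procedure satisfies*
$$\sup\ \mathbb E\sum_{t\le T}S_t\Big\{|\mathrm{IER}_t-\alpha|+\big(\mathbb E_t[(\hat q_t)_+]-q_t^*\big)_+\Big\}\ge c_\alpha T.$$

Part (i) applies to CAP with the nonadaptive pick, LORD-CI, adaptive conformal inference and OnlineSCI, each run on the announced residual.

## 5 CARE under distribution shift

Theorem 1(i) already holds under any shift. For the conditional guarantee, suppose that $(X_t,Y_t)$ has law $P_t$ given $\mathcal F_{t-1}$. Assume that all $P_t$ share one fixed, unknown feature marginal $P_X$, and that
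$$\mathbb E\sum_{t<T}\mathrm{TV}(P_t,P_{t+1})\le V.$$
The label distribution may thus react to earlier decisions.

We add the fixed-share step of Herbster and Warmuth (1998). Let $\lambda=1/(T+1)$. To form $f_t(\cdot\mid x)$, start from the uniform distribution and apply, for $s=1,\dots,t-1$,
$$g(y)\ \longmapsto\ (1-\lambda)\frac{g(y)e^{\eta v_sH_s(x,y)}}{\sum_{y'}g(y')e^{\eta v_sH_s(x,y')}}+\frac\lambda K,\qquad v_s=(\tau_s\wedge t)-s.\tag{5}$$

**Theorem 4.** *Use (5) in place of (3), with $m=\lceil T^{1/4}\rceil$, $\gamma=T^{-1/2}$ and $\eta=\sqrt{D/T}$, where $D=1+(1+V)\log(K/\lambda)$. Then $\mathrm{FCP}(t)\le\alpha$ for all $t\le T$, and*
$$\frac1T\,\mathbb E\sum_{t\le T}S_t\Delta_t\le C\Big(\frac{(1+V)\log(eT)}{T}\Big)^{1/4}.$$
*If $1+V\le T^{1-a}$ for some $a>0$, this bound is minimax up to a factor depending on $\alpha$ and $a$.*

## 6 Conclusion

Calibration given selection and the entire past is possible without restricting the rule or the learning algorithm, and (1) gives its exact order of difficulty.

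The guarantee is an average over selected times and does not certify any single time. Our results are theoretical, and CARE is tuned for the worst case: for a fixed rule and model, split conformal prediction converges faster. It remains open whether access to the analyst's program improves the minimax rate, and how much drift in the feature distribution can be tolerated.

## References

Angelopoulos, A. N., Barber, R. F. and Bates, S. (2024). Online conformal prediction with decaying step sizes. *ICML*.

Bao, Y., Huo, Y., Ren, H. and Zou, C. (2024). CAP: A general algorithm for online selective conformal prediction with FCR control. arXiv:2403.07728.

Barber, R. F., Candès, E. J., Ramdas, A. and Tibshirani, R. J. (2021). The limits of distribution-free conditional predictive inference. *Information and Inference*.

Bastani, O., Gupta, V., Jung, C., Noarov, G., Ramalingam, R. and Roth, A. (2022). Practical adversarial multivalid conformal prediction. *NeurIPS*.

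Dwork, C., Kim, M. P., Reingold, O., Rothblum, G. N. and Yona, G. (2021). Outcome indistinguishability. *STOC*.

Dwork, C., Lee, D., Lin, H. and Tankala, P. (2023). From pseudorandomness to multi-group fairness and back. arXiv:2301.08837.

Gibbs, I. and Candès, E. J. (2021). Adaptive conformal inference under distribution shift. *NeurIPS*.

Gopalan, P., Hu, L., Kim, M. P., Reingold, O. and Wieder, U. (2023). Loss minimization through the lens of outcome indistinguishability. *ITCS*.

Gui, Y., Barber, R. F. and Ma, C. (2026). The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542.

Hahn, P. R., Martin, R. and Walker, S. G. (2018). On recursive Bayesian predictive distributions. *JASA*.

Hardt, M. and Ullman, J. (2014). Preventing false discovery in interactive data analysis is hard. *FOCS*.

Hébert-Johnson, Ú., Kim, M. P., Reingold, O. and Rothblum, G. N. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*.

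Herbster, M. and Warmuth, M. K. (1998). Tracking the best expert. *Machine Learning*.

Humbert, P., Gazin, U., Heller, R. and Roquain, E. (2025). Online selective conformal inference: adaptive scores, convergence rates and optimality. arXiv:2508.10336.

Kivinen, J. and Warmuth, M. K. (1997). Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*.

Liang, J., Ren, Z. and Chen, Y. (2026). Optimal training-conditional regret for online conformal prediction. arXiv:2602.16537.

Liu, M. (2026). The price of hard coverage constraints in online conformal prediction. arXiv:2611.22646.

Neu, G. and Bartók, G. (2013). An efficient algorithm for learning with semi-bandit feedback. *ALT*.

Sale, Y. and Ramdas, A. (2025). Online selective conformal prediction: errors and solutions. arXiv:2503.16809.

Weinstein, A. and Ramdas, A. (2020). Online control of the false coverage rate and false sign rate. *ICML*.

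Winkler, R. L. (1972). A decision-theoretic approach to interval estimation. *JASA*.

Zheng, M. and Jin, Y. (2026). Online selective conformal prediction with asymmetric rules: a permutation test approach. arXiv:2602.10018.

## Appendix A. Proofs for arbitrary selection

### A.1 Proof of Proposition 1

Extend the feature sequence beyond $T$ by independent draws from $P_X$. Since $S_s=1$ implies $p_s>0$ almost surely, every $\tau_s$ is finite almost surely. Put $w_s=\tau_s-s$ and $b_t=\mathbb E_tc_t$.

For a forecast $g$, write $gH_t(x)=\sum_yg(y\mid x)H_t(x,y)$. By (2), $\|c_t\|\le1$. Hence the range of $H_t(x,\cdot)$, meaning its maximum minus its minimum, is at most $\Pi_t(x)$.

**Completed weights.** Define
$$g_t(y\mid x)\propto\exp\Big\{\eta\sum_{s<t}w_sH_s(x,y)\Big\}.$$
This forecast depends on the future, and we use it only in pathwise inequalities. Hoeffding's lemma gives
$$\log\sum_yg_t(y\mid x)e^{\eta w_tH_t(x,y)}\le\eta w_t\,g_tH_t(x)+\frac{\eta^2w_t^2}{8}\Pi_t(x).$$
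Therefore
$$w_t\{H_t(x,y)-g_tH_t(x)\}\le\frac1\eta\log\frac{g_{t+1}(y\mid x)}{g_t(y\mid x)}+\frac\eta8w_t^2\,\Pi_t(x).\tag{A.1}$$

**Comparison with the actual forecast.** At a fixed $x$, we have $g_t\propto f_te^{\ell}$ with $\ell=\eta\sum_{s<t}(\tau_s-t)_+H_s(x,\cdot)$. Consider the distributions proportional to $f_te^{\theta\ell}$ for $\theta\in[0,1]$. The derivative in $\theta$ of the mean of $H_t(x,\cdot)$ is its covariance with $\ell$. A covariance is at most a quarter of the product of the two ranges in absolute value, so
$$|g_tH_t(x)-f_tH_t(x)|\le\frac\eta4\sum_{s<t}(\tau_s-t)_+\Pi_s(x).\tag{A.2}$$

Let $\bar P$ be the law of $(X_t,\bar Y_t)$. Since $f_t$, $\phi_t$ and $\Pi_t$ are $\mathcal F_{t-1}$-measurable,
$$\int\{H_t(x,y)-f_tH_t(x)\}\,d\bar P(x,y)=p_t\langle c_t,b_t\rangle .$$
Combine (A.1) and (A.2), integrate against $\bar P$, and sum over $t$. The logarithms telescope to at most $\log K$, because $g_1=1/K$ and $g_{T+1}\le1$. Thus
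$$\sum_{t\le T}w_tp_t\langle c_t,b_t\rangle\le\frac{\log K}\eta+\frac\eta8\sum_{t\le T}w_t^2p_t+\frac\eta4\sum_{s<t\le T}w_t(\tau_s-t)_+p_s.\tag{A.3}$$

**Waiting times.** Let $s\le t$. Given $\mathcal F_t$, on the event $\{\tau_s>t\}$, the variable $\tau_s-t$ is geometric with mean $1/p_s$ and second moment at most $2/p_s^2$. Also $\{\tau_t>t\}=\{S_t=1\}$ and $\mathbb E[S_t/p_t\mid\mathcal F_{t-1}]\le1$. It follows that $\mathbb Ew_t\le1$, that $\mathbb E[w_t^2p_t]\le2$, and that
$$\mathbb E[w_tp_t\langle c_t,b_t\rangle]=\mathbb E[S_t\langle c_t,b_t\rangle]=\mathbb E[S_t\|b_t\|^2].$$

For $s<t$, the conditional Cauchy–Schwarz inequality gives
$$\mathbb E[w_t(\tau_s-t)_+p_s\mid\mathcal F_t]\le2\cdot\mathbb 1\{\tau_s\ge t\}\,S_t/p_t.$$
The event $\{\tau_s\ge t\}$ lies in $\mathcal F_{t-1}$, so the right side has expectation at most $2\,\mathbb P(\tau_s\ge t)$. The sum of these bounds over $t>s$ is at most $2\,\mathbb Ew_s\le2$.

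Taking expectations in (A.3) now gives the bound $(\log K)/\eta+\eta T/4+\eta T/2$. ∎

### A.2 Proof of Theorem 1

**FCP control.** We show by induction that $W_t\ge0$, starting from $W_1=0$. If $W_t\le1$, then $\alpha_t=0$ and $q_t\equiv1$. No error is possible, so $W_{t+1}\ge W_t$. If $W_t>1$, then $W_{t+1}\ge W_t-1>0$. Finally, $W_{t+1}\ge0$ implies $\mathrm{FCP}(t)\le\alpha$.

**From forecast error to interval error.** Condition on $\mathcal F_{t-1}$, with $p_t>0$. Let $\bar E$ denote expectation over $(X,y)\sim\bar P$ given $\Pi_t(X)=1$. Let $\hat E$ denote expectation with the same law for $X$ and with $y\sim f_t(\cdot\mid X)$. Write
$$R=R_t(X,y),\qquad \beta_t=\sqrt3\,\|b_t\|,\qquad d_t=\alpha-\alpha_t\ge0.$$

Since $b_t=(\bar E-\hat E)\phi_t$, the two expectations differ by at most $\beta_t$ on each of
$$\psi(R-q_t(X)),\qquad\rho(R,q_t(X)),\qquad\rho(R,q_t^*).\tag{A.4}$$
For the last function, use $(R-q_t^*)_+=\langle\mathbb 1_{[0,R]},\mathbb 1_{[q_t^*,1]}\rangle$.

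Averaging over $\xi_t$ gives $\mathrm{IER}_t=\mathbb E_t\,\psi(R_t(X_t,Y_t)-q_t(X_t))$. Rounding moves a residual by at most $h^2/2$, and $\psi$ is $(1/h)$-Lipschitz. By (4) and (A.4),
$$|\mathrm{IER}_t-\alpha_t|\le\beta_t+h.\tag{A.5}$$

Next, with $\xi\sim\mathrm{Unif}[0,h]$, the function
$$q\mapsto\alpha_tq+\sum_yf_t(y\mid x)\,\mathbb E_\xi(R_t(x,y)-q-\xi)_+\tag{A.6}$$
is convex, and (4) says that its derivative vanishes at $q_t(x)$. Its value at $q_t(x)$ is therefore at most its value at $q_t^*$. Deleting $\xi$ increases (A.6) by between $0$ and $h/2$. Since $q_t(x)-q_t^*\le1$, we obtain
$$\hat E\rho(R,q_t(X))\le\hat E\rho(R,q_t^*)+h/2+d_t.$$

Passing from $\hat E$ to $\bar E$ costs at most $2\beta_t$, by (A.4). The function $\rho$ is 1-Lipschitz in each argument, so undoing the rounding costs at most $h^2$ and adding $\xi_t$ costs at most $h/2$. Hence $r_t\le d_t+2\beta_t+2h$. Together with (A.5),
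$$\Delta_t\le2d_t+3\beta_t+3h.\tag{A.7}$$

**The working level.** Let $G_t=(\alpha+\gamma-\gamma W_t)_+$. Since $W_t\ge0$, we have $0\le G_t-d_t\le\gamma$. Moreover,
$$G_{t+1}^2\le\{G_t+\gamma S_t(\mathrm{err}_t-\alpha)\}^2.$$
With $z_t=\mathrm{IER}_t-\alpha_t$,
$$2G_t(\mathrm{IER}_t-\alpha)=2G_t(z_t-d_t)\le z_t^2+(G_t-d_t)^2-d_t^2.$$
As $\gamma\le1$, these facts give
$$\mathbb E[G_{t+1}^2-G_t^2\mid\mathcal F_{t-1}]\le\gamma p_t(z_t^2-d_t^2+2\gamma).$$
Sum over $t$, and use $G_1\le2$, $\gamma=T^{-1/2}$ and (A.5):
$$\mathbb E\sum_tS_td_t^2\le6\sqrt T+2\,\mathbb E\sum_tS_t(\beta_t^2+h^2).$$

**Conclusion.** By (A.7),
$$\mathbb E\sum_tS_t\Delta_t^2\le C\Big(\sqrt T+\mathbb E\sum_tS_t\|b_t\|^2+Nh^2\Big).\tag{A.8}$$
Proposition 1 bounds the middle term by $2\sqrt{T\log K}$. Our choice of $m$ gives $Nh^2\le\sqrt T$ and $\log K\le C\log(e+N/\sqrt T)$. The left side is also at most $9N$, since $\Delta_t\le3$. This proves the first bound in (ii). The second follows by Cauchy–Schwarz. ∎

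### A.3 Proof of Corollary 3.1

The FCP constraint holds on every initial segment of every epoch, so it holds overall. Let $\Lambda_k$ be the sum of $S_t\Delta_t^2$ over epoch $k$. Theorem 1 gives $\mathbb E\Lambda_k\le C2^{k/2}\sqrt{k+1}$, and summing over $2^k\le T$ gives the bound in expectation.

The series $\sum_k\Lambda_k2^{-k/2}(k+1)^{-2}$ has finite mean. Its terms are thus bounded almost surely, which gives the last claim. ∎

### A.4 Proof of Theorem 2

Section A.2 uses (4) and the comparison of (A.6) with its value at $q_t^*$ only after averaging over $x$. Both averaged statements hold for the constant $q_t$. Also, $\alpha_t=0$ still gives $q_t=1$. So that proof applies unchanged.

If $F$ is the distribution function of the selected residual, then $F(q_t)\le1-\mathrm{IER}_t\le F(q_t+h)$. Thus $[q_t,q_t+h]$ contains both $\hat q_t$ and a $(1-\mathrm{IER}_t)$-quantile. ∎

## Appendix B. Proofs of the lower bounds

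In both proofs we draw the law and the analyst at random and bound the average loss from below. Some fixed instance then has at least that loss.

### B.1 Proof of Theorem 3

Put
$$\nu=\frac N{\sqrt T},\qquad L=\log(e+\nu),\qquad p=\frac N{2T},\qquad\zeta_0=\frac{\alpha(1-\alpha)}2,\qquad\delta=c\,\varepsilon(N,T),$$
where $c\le1/2$ will be chosen depending only on $\alpha$. Then $\nu^2\delta^4\le c^4L$. Since $1\le L\le e+\nu$,
$$\delta^{-2}\ge\frac{4\max\{1,\nu\}}{\sqrt L}\ge\sqrt{e+\nu}.$$
Hence $L\le4\log(1/\delta)$, and
$$\nu^2\delta^4\le4c^4\log(1/\delta).\tag{B.1}$$

**Construction.** Split time into $k=\lceil T/B\rceil$ phases of length $B=\lceil1/(100p\delta^2)\rceil$, the last possibly shorter. Let $X$ be uniform on $\{1,\dots,M\}$, with $M$ large. Draw independent uniform signs $\sigma_j$ and Bernoulli($p$) bits $a_j(x)$, for $j\le k$ and $x\le M$.

Let $F_0(\cdot\mid x)$ be the uniform distribution function on $[0,1]$, and define
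$$F_j=F_{j-1}+\theta_j(x)F_{j-1}(1-F_{j-1}),\qquad\theta_j(x)=\delta\sigma_j(a_j(x)-p).$$
The density ratio of $F_j$ to $F_{j-1}$ is $1+\theta_j(x)(1-2F_{j-1})\ge1/2$. So each $F_j$ has a positive density on $[0,1]$. Let $Q_j(x)$ be its $(1-\alpha)$-quantile. Under $P$, set $Y=(1+Z)/2$, where $Z\mid X\sim F_k(\cdot\mid X)$.

At a time $t$ in phase $j$, the analyst announces $\hat\mu_t=Q_{j-1}/2$ and selects on
$$A_t=\{x:a_j(x)=1\}\setminus\{X_1,\dots,X_{t-1}\}.$$
If $|A_t|>2pM$, the analyst selects nothing instead. Thus $p_t\le N/T$.

**Entropy.** Let $\kappa_j(x)=\mathrm{KL}(F_j(\cdot\mid x)\,\|\,F_0)\ge0$. We have
$$\kappa_j=\mathrm{KL}(F_j\|F_{j-1})+\int\log F_{j-1}'\,dF_j.$$
The first term is at most the chi-squared divergence, which equals $\theta_j^2/3$. Averaging the second over $a_j(x)$ gives $\kappa_{j-1}$. Since $k-1\le100Tp\delta^2$, for every $j\le k$,
$$\mathbb E\kappa_{j-1}(x)\le(k-1)p\delta^2/3\le9\nu^2\delta^4.\tag{B.2}$$

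**A good event.** Fix $t$ in phase $j$. Let $\mathcal G$ be generated by:

- the features and the procedure's seeds before time $t$;
- all $\sigma_i$ and $a_i(\cdot)$ with $i<j$;
- the bits $a_j(x)$ for those $x$ not observed before phase $j$.

Every function announced up to time $t$ is $\mathcal G$-measurable, and $\sigma_j$ is independent of $\mathcal G$. Let $\mathcal E\in\mathcal G$ be the event that all of the following hold:

(a) $X_1,\dots,X_{t-1}$ are distinct, and $pM/2\le|A_t|\le2pM$;

(b) $\sum_{x\in A_t}\kappa_{j-1}(x)\le45pM\nu^2\delta^4$;

(c) the sum of $\theta_j(X_s)^2$ over times $s<t$ in phase $j$ is at most $1/20$.

For large $M$, (a) fails with probability at most $1/10$. The sum in (b) has mean at most $9pM\nu^2\delta^4$, by (B.2). The sum in (c) has mean at most $(B-1)p\delta^2\le1/100$. By Markov's inequality, (b) and (c) each fail with probability at most $1/5$. Therefore $\mathbb P(\mathcal E)\ge1/2$. From now on, condition on $\mathcal G$ and assume $\mathcal E$.

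**The labels reveal little about $\sigma_j$.** Given all signs, the unrevealed bits are still independent Bernoulli($p$) variables, and averaging $F_i$ over $a_i(x)$ returns $F_{i-1}$. The past features are distinct and lie outside $A_t$. Consequently, given $\sigma_j$:

- the past $Z_s$ are independent, with law $F_{j-1}(\cdot\mid X_s)$ before phase $j$ and $F_j(\cdot\mid X_s)$ within it;
- given these labels as well, the mean of $F_k(\cdot\mid x)$ is $F_j(\cdot\mid x)$ for every $x\in A_t$.

For one label in phase $j$, the KL divergence between its laws under the two values of $\sigma_j$ is at most
$$\int_0^1\frac{4\theta^2(1-2u)^2}{1-\theta(1-2u)}\,du\le\frac{8\theta^2}3,\qquad\theta=\theta_j(X_s).$$
By (c) and Pinsker's inequality, the two joint laws of the past labels are at total variation distance less than $1/2$.

**Every response is costly for one of the signs.** Fix the past labels. The procedure is now a fixed map $(x,\xi)\mapsto\hat q$ of the current feature and seed. Since $Y\ge1/2\ge\hat\mu_t$, it covers exactly when $Z\le v$, where $v=2\hat q-1+Q_{j-1}(x)$. Put
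$$u=F_{j-1}(v\mid x),\qquad\zeta=|u-(1-\alpha)|.$$
Let $\operatorname{av}$ denote the average over $\xi$ and uniform $x\in A_t$. Let $I^\pm$ and $r^\pm$ be the conditional means of $\mathrm{IER}_t$ and $r_t$ given also $\sigma_j=\pm1$. Then
$$I^\pm=1-\operatorname{av}[u]\mp\delta(1-p)\operatorname{av}[u(1-u)].\tag{B.3}$$

The oracle's score is at most that of the half-width $1/2$, which corresponds to $v=Q_{j-1}(x)$. The difference $F_j-F_{j-1}$ vanishes outside $[0,1]$ and is at most $\delta/4$ in absolute value. Therefore
$$r^\pm\ge\frac12\operatorname{av}\bigg[\int_{Q_{j-1}(x)}^v\{F_{j-1}(z\mid x)-(1-\alpha)\}\,dz\bigg]-\frac\delta8.\tag{B.4}$$

*Case 1: $\operatorname{av}[\zeta]\le\zeta_0$.* Since $u(1-u)\ge2\zeta_0-\zeta$ and $p\le1/2$, (B.3) gives $|I^+-I^-|\ge\delta\zeta_0$.

*Case 2: $\operatorname{av}[\zeta]>\zeta_0$.* For $\zeta>0$, let $J\subseteq[0,1]$ be the interval between the quantiles of $F_{j-1}(\cdot\mid x)$ at levels $u$ and $(u+1-\alpha)/2$. It has mass $\zeta/2$, and the oriented integral in (B.4) is at least $\zeta|J|/2$. The data-processing inequality gives
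$$\kappa_{j-1}(x)\ge\frac\zeta2\log\frac1{|J|}-\log2.$$
So the integral is at least
$$\frac\zeta2\exp\Big\{-\frac{2(\kappa_{j-1}(x)+\log2)}\zeta\Big\},$$
which we read as zero when $\zeta=0$. This expression is the perspective of a convex function, so it is jointly convex in $(\zeta,\kappa_{j-1})$. It is increasing in $\zeta$ and decreasing in $\kappa_{j-1}$.

By (a), (b) and (B.1), $\operatorname{av}[\kappa_{j-1}]\le360c^4\log(1/\delta)$. Jensen's inequality yields
$$r^\pm\ge\frac{\zeta_0}4\,4^{-1/\zeta_0}\,\delta^{720c^4/\zeta_0}-\frac\delta8.$$
Choose $c$ so small that $720c^4/\zeta_0\le1/2$ and $\frac{\zeta_0}4 4^{-1/\zeta_0}\ge2\sqrt c$. Since $\delta\le c$, we get $r^\pm\ge\delta$.

**Conclusion.** In both cases,
$$\sum_\pm\big\{|I^\pm-\alpha|+(r^\pm)_+\big\}\ge\delta\zeta_0.$$
The two signs are equally likely, and the two laws of the labels share at least half their mass. By Jensen's inequality, $\mathbb E[\Delta_t\mid\mathcal G]\ge\delta\zeta_0/4$ on $\mathcal E$. Since $p_t\ge p/2$ on $\mathcal E$,
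$$\mathbb E[S_t\Delta_t]=\mathbb E[p_t\Delta_t]\ge p\delta\zeta_0/16.$$
Summing over $t$ gives $N\delta\zeta_0/32$. ∎

### B.2 Proof of Proposition 2

**Construction.** Draw independent fair bits $\sigma_t$ and $a_t(x)$, for $t\le T$ and $1\le x\le M$. Let
$$U=\{x:a_t(x)=\sigma_t\text{ for all }t\le T\}.$$
As $M\to\infty$, we have $2^T|U|/M\to1$ in probability. If $U$ is empty, replace it by $\{1\}$.

Put $\delta_0=\alpha(1-\alpha)/16$. Under $P$, with probability $\alpha/2$ take $X=0$ and $Y\sim\mathrm{Unif}[1/2,1]$. Otherwise take $X$ uniform on $U$ and $Y\sim\mathrm{Unif}[0,\delta_0]$. The analyst uses $\hat\mu_t\equiv0$ and selects on
$$\{0\}\cup\big(\{x\ge1:a_t(x)=1\}\setminus\{X_1,\dots,X_{t-1}\}\big).$$

**The bit $\sigma_t$ is hidden.** Fix $t$ and consider a second experiment. The nonzero features among $X_1,\dots,X_{t-1}$ are drawn uniformly from $\{1,\dots,M\}$. Their bit vectors are then set to $(\sigma_1,\dots,\sigma_T)$, and all other bits are fair. Labels and rules are generated as before. In this experiment, the past data and the first $t$ rules are independent of $\sigma_t$.

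When the $n$ nonzero features are distinct, the likelihood ratio of the original experiment to the second is $(2^{-T}M/|U|)^n$. This tends to one in probability under the second experiment. Their total variation distance therefore tends to zero.

**Two bad cases.** Let $\pi_t$ be the probability, over its current seed, that the procedure reports $\hat q_t\ge1/2$ at $X_t=0$. For large $M$, with probability at least $1/3$ we have $|U|\ge3T$ and one of the following.

*Case 1: $\sigma_t=0$ and $\pi_t<(1-\alpha)/2$.* Only $X_t=0$ can be selected, so $\mathrm{IER}_t-\alpha\ge(1-\alpha)/2$.

*Case 2: $\sigma_t=1$ and $\pi_t\ge(1-\alpha)/2$.* The point $0$ has probability between $\alpha/2$ and $3\alpha/4$ given selection. Thus $q_t^*\le\delta_0$, whereas
$$\mathbb E_t[(\hat q_t)_+]\ge\frac\alpha2\cdot\frac{1-\alpha}2\cdot\frac12=2\delta_0.$$
Also, $q\mapsto\mathbb E_t\,\rho(Y_t,q)$ has slope at least $\alpha/4$ for $q\ge\delta_0$. If $\hat q_t$ does not depend on $X_t$, it follows that
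$$r_t\ge\pi_t\,\frac\alpha4\Big(\frac12-\delta_0\Big)\ge\frac{\delta_0}2.$$

Since $p_t\ge\alpha/2$, each time contributes at least $\alpha\delta_0/12$ to the expected loss in (i) and in (ii). ∎

## Appendix C. Proof of Theorem 4

**Upper bound.** We follow Section A.1, with $g_t$ defined by (5) using the completed weights $v_s=w_s$. Since $-\log(1-\lambda)\le1/T$, inequality (A.1) holds with an extra term $1/(\eta T)$.

For (A.2), consider a Markov chain $(y_s)$ on the grid that starts uniformly and is redrawn uniformly with probability $\lambda$ at each step. Recursion (5) gives the law of $y_t$ after the path law is tilted by $\exp\{\eta\sum_{s<t}v_sH_s(x,y_s)\}$. The covariance argument applies to this path law, so (A.2) is unchanged.

Now integrate the inequality for time $t$ against $\bar P_t$, the conditional law of $(X_t,\bar Y_t)$. Since $\lambda/K\le g_t\le1$, summation by parts gives
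$$\sum_{t\le T}\int\log\frac{g_{t+1}}{g_t}\,d\bar P_t\le\log K+\log(K/\lambda)\sum_{t<T}\mathrm{TV}(P_t,P_{t+1}).$$
The waiting times remain geometric because $P_X$ is fixed. Hence
$$\mathbb E\sum_tS_t\|b_t\|^2\le D/\eta+3\eta T/4\le2\sqrt{DT}.$$
Section A.2 applies with $P_t$ in place of $P$. It gives FCP control, and (A.8) with $N=T$ and Cauchy–Schwarz give the stated bound.

**Lower bound.** Take $\lfloor V\rfloor+1$ consecutive blocks, each of length $T'=\lfloor T/(\lfloor V\rfloor+1)\rfloor$. On each block use an independent copy of the construction in Section B.1, with both $N$ and $T$ set to $T'$ and a common $M$. Keep the last law, and select nothing, in any remaining rounds. The cumulative variation is at most $V$.

Data from earlier blocks are independent of the current instance, so they act only as additional seeds. Each block therefore contributes at least $c_\alpha T'\varepsilon(T',T')$. The blocks cover at least $T/2$ rounds, and $T^a/2\le T'\le2T/(1+V)$. Summing over blocks gives the claim. ∎
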